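# Minimal Multiple Generalization over Regular Patterns in Linear Time, with the Optimal Exponent in the Number of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-minimal multiple generalization ($k$-mmg) of a sample is a most specific set of at most $k$ patterns that covers it. For extended regular patterns with at most $m$ variables over a fixed alphabet $\Sigma$, Arimura, Fujino, Shinohara and Arikawa compute a $k$-mmg of $n$ strings of length at most $l$ in time $O(k^3m^kl^2n)$. We reduce this to
$$O(N\min(m,\log l)+nm^d),\qquad d=\min(k,\sharp\Sigma-1),$$
where $N=O(ln)$ is the size of the sample and the hidden constant depends only on $\Sigma$. For fixed $m$, the time is therefore linear, with a constant independent of $k$. We also prove that the exponent $d$ is optimal for every $k$ and $\Sigma$ with $d\ge5$, unless the Strong Exponential Time Hypothesis fails. As a consequence of the upper bound, unions of $k$ such pattern languages are inferable from positive data with linear update time whenever $\sharp\Sigma\ge k+2$.

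## 1 Introduction

A family of related proteins is often described better by several *motifs* than by one, and the available data may consist only of members of the family. Minimal multiple generalization is a method for this setting. It asks for at most $k$ patterns that together match all the examples and cannot be made more specific. Our patterns are the *extended regular patterns* of Shinohara [10], in which each variable occurs once and stands for an arbitrary, possibly empty, string.

Arimura, Shinohara and Otsuki [3] gave a general scheme that finds a $k$-mmg by alternately dividing and tightening patterns. Arimura, Fujino, Shinohara and Arikawa [2] applied it to extended regular patterns with at most $m$ variables. Their Corollary 6 states the time bound $O(\sharp\Sigma\cdot k^3m^kl^2n)$, from which they derive polynomial time inference for $\sharp\Sigma>2km$. Uemura and Sato [11] later weakened the alphabet condition to $\sharp\Sigma\ge k+2$, for any number of variables, using the algorithm of [3]. To our knowledge, neither the exponential dependence on $k$ nor the quadratic dependence on $l$ has been improved.

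This paper removes both, as Table 1 shows. We first spend almost all of the $k$ patterns on a partition of the sample by prefixes. After that, a pattern is divided into at most $\sharp\Sigma-1$ parts, apart from one easy case, and only a few divisions take place. We also tighten a pattern in two sweeps, in linear time for fixed $m$ and in nearly linear time for arbitrary $m$. The closest earlier result for this step is the algorithm of Hirota and Sakai [6] for maximal common subsequences, where there are neither contiguous blocks nor a bound on the number of variables.

| alphabet | bound of [2] | this paper |
|---|---|---|
| binary | $k^3m^kl^2n$ | $\mu N+nm$ |
| hydropathy indices (3 symbols) | $k^3m^kl^2n$ | $\mu N+nm^{\min(k,2)}$ |
| nucleotides (4 symbols) | $k^3m^kl^2n$ | $\mu N+nm^{\min(k,3)}$ |
| amino acids (20 symbols) | $k^3m^kl^2n$ | $\mu N+nm^{\min(k,19)}$ |

Table 1: Time for finding a $k$-mmg, up to factors depending only on the alphabet. Here $\mu=\min(m,\log l)$.

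We then show that the remaining power of $m$ is inherent in the problem. The lower bound applies to every algorithm, whichever of the many $k$-mmg's it chooses to return.

## 2 Minimal Multiple Generalizations

This section fixes the notation, which mostly follows [2], and recalls two facts on which the algorithm rests. Let $\Sigma$ be an alphabet of $\sigma\ge2$ letters, and let $k,m\ge1$. We write $\sharp A$ for the size of a set $A$.

Since no variable is repeated, we write every variable as $*$. A *pattern* is a string over $\Sigma\cup\{*\}$ with no two adjacent variables. The class of patterns with at most $m$ variables is $\mathcal{RP}_{\varepsilon,m}$. We write $p\preceq q$, and say that $q$ *subsumes* $p$, if $p$ results from replacing the variables of $q$ by possibly empty strings over $\Sigma\cup\{*\}$. This is a partial order, with strict part $\prec$. The language $L(q)$ consists of the strings over $\Sigma$ subsumed by $q$, and $q$ is said to *match* them.

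Let $\vdash$ and $\dashv$ be end markers. The *blocks* of $q$ are the maximal variable-free factors of ${\vdash}q{\dashv}$. Thus $p\preceq q$ holds exactly when the blocks of $q$ can be placed in ${\vdash}p{\dashv}$ in order and without overlap. We call such a placement an *embedding*.

For a set $P$ of patterns, let $L(P)=\bigcup_{p\in P}L(p)$. We write $Q\sqsubseteq P$ if each member of $Q$ is subsumed by a member of $P$. A set is *reduced* if its members are pairwise incomparable. A set $P$ *covers* $S$ if $S\subseteq L(P)$, and it is a *$k$-cover* if, in addition, $P\subseteq\mathcal{RP}_{\varepsilon,m}$ and $\sharp P\le k$.

**Definition.** A *$k$-mmg* of $S$ is a $\sqsubseteq$-minimal element among the reduced $k$-covers of $S$. A $k$-cover $P$ is *language-minimal* if no $k$-cover $Q$ satisfies $L(Q)\subsetneq L(P)$.

We use the refinement operator of [2]. The set $\rho(p)$ consists of the members of $\mathcal{RP}_{\varepsilon,m}$ obtained by replacing one variable of $p$ by
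$$\varepsilon,\qquad a{*},\qquad {*}a,\qquad\text{or}\qquad {*}a{*}\qquad(a\in\Sigma).$$
Hence $\sharp\rho(p)\le(3\sigma+1)m$. The next lemma is the completeness property from [2]. The one after it is the stopping criterion underlying [3].

**Lemma 1** *If $p,q\in\mathcal{RP}_{\varepsilon,m}$ and $q\prec p$, then $q\preceq r$ for some $r\in\rho(p)$.*

*Proof.* Consider the strings that replace the variables of $p$ to give $q$. If one of them is empty, begins with a letter $a$, or ends with a letter $a$, use $\varepsilon$, $a{*}$ or ${*}a$ at that variable. Otherwise all of them contain a variable, and one contains a letter $a$ and two variables. Then $p$ has fewer than $m$ variables, and we may use ${*}a{*}$. ∎

The *private set* of $p\in P$ is $S_P(p)=S-L(P-\{p\})$.

**Lemma 2** *Let $P$ be a $k$-cover of $S$. Suppose that, for every $p\in P$, the set $S_P(p)$ is nonempty and cannot be covered by at most $k-\sharp P+1$ members of $\rho(p)$. Then $P$ is a $k$-mmg of $S$.*

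*Proof.* Since the private sets are nonempty, $P$ is reduced. Let $Q\sqsubseteq P$ be a reduced $k$-cover, and let $Q_p$ consist of the members of $Q$ that match some string in $S_P(p)$. A member of $Q_p$ is subsumed by $p$ and by no other member of $P$. The sets $Q_p$ are therefore disjoint. They are also nonempty, so $\sharp Q_p\le k-\sharp P+1$.

If $p\notin Q_p$, Lemma 1 turns $Q_p$ into a cover of $S_P(p)$ by at most $\sharp Q_p$ members of $\rho(p)$, contrary to the assumption. Thus $P\subseteq Q$. As $Q$ is reduced and $Q\sqsubseteq P$, we get $Q=P$. ∎

## 3 Learning Algorithm

Throughout this section, $S$ consists of $n\ge1$ strings of length at most $l$, where $l\ge2$. We put
$$\|T\|=\sum_{s\in T}(|s|+2),\qquad N=\|S\|,\qquad \mu=\min(m,\log_2l),\qquad d=\min(k,\sigma-1).$$
Time is measured on a word RAM.

### 3.1 Tightening a pattern

A pattern $q$ is *tight* for $T$ if it covers $T$ and no single member of $\rho(q)$ does.

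**Lemma 3** *Let $p\in\mathcal{RP}_{\varepsilon,m}$ cover a nonempty set $T\subseteq S$. Each of the following is computable in time $O(\sigma\mu\|T\|)$:*

*(a) a pattern $\mathbf{Tighten}(p,T)\preceq p$ in $\mathcal{RP}_{\varepsilon,m}$ that is tight for $T$;*

*(b) the table telling which members of $\rho(p)$ match which strings of $T$.*

*Proof.* Call a replacement of a variable *admissible* if the resulting pattern still covers $T$. An inadmissible replacement stays inadmissible when other variables are replaced. A variable is *saturated* if none of $\varepsilon$, $a{*}$, ${*}a$ is admissible for it, for any letter $a$. Every admissible replacement of a saturated variable begins and ends with a variable.

To *saturate* a variable, we perform three steps:

1. Apply admissible replacements of the form $a{*}$ as long as possible.
2. Apply admissible replacements of the form ${*}a$ as long as possible.
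3. Erase the variable if this is admissible.

A replacement $a{*}$ that is admissible after step 2 would already have been admissible after step 1. So the variable ends up erased or saturated.

**Tighten** makes two sweeps from left to right. The first saturates each variable. In the second, as long as there are fewer than $m$ variables and some ${*}a{*}$ is admissible for the current variable, we apply it, saturate the two new variables, and make the left one current. When this is not possible, we move to the next variable.

Neither new variable can be erased, because the variable they replace was saturated. Hence the number of variables never decreases in the second sweep. When we move past a variable, either there are already $m$ variables or no ${*}a{*}$ is admissible for it, and this remains so. All variables of the final pattern are saturated, so it is tight.

Let $\lambda$ be the least length of a string in $T$. A pattern covering $T$ has at most $\lambda$ letters and $\lambda+1$ variables. There are thus $O(\min(m,\lambda+1))$ saturations and moves between neighboring variables. Each successful iteration of step 1 or 2 adds a letter, so $O(\sigma(\lambda+1))$ admissibility tests are made in all.

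For each $s\in T$, we store the greedy leftmost placement in ${\vdash}s{\dashv}$ of the blocks before the current variable, and the greedy rightmost placement of the blocks after it. Linear time string matching initializes these placements at the start of a sweep.

Let $u$ and $v$ be the blocks adjacent to the current variable. A replacement turns $(u,v)$ into $(uv)$, $(ua,v)$, $(u,av)$ or $(u,a,v)$. The new pattern matches $s$ exactly when these blocks fit between the stored placements of the other blocks. Consequently a test, an update or a move takes, for each $s$, a constant number of queries of the following kind:

> Find the first occurrence of $y$ after a given position, or the last occurrence before it.

Here $y$ is a concatenation of at most two pieces, each a letter or a factor of ${\vdash}s{\dashv}$ with a known position. We give two implementations.

*Time $O(\sigma\|T\|\log l)$.* For each marked string, build its suffix array, a structure for constant time longest common extension queries [5], and a wavelet tree over the suffix array. This takes $O(\|T\|\log l)$ time. Binary search finds the interval of suffixes beginning with $y$ in time $O(\log l)$. The wavelet tree finds the successor or predecessor of a position among the entries of that interval in time $O(\log l)$ [4]. The bound follows from $(\lambda+1)\sharp T\le\|T\|$.

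*Time $O(\sigma m\|T\|)$.* Outside steps 1 and 2 there are $O(\sigma m)$ tests, updates and moves. We answer their queries by linear time string matching.

Each execution of step 1 is done at once. Let $W_s$ be the part of ${\vdash}s{\dashv}$ between the stored placements of the blocks before $u$ and of the block $v$. The replacement $z{*}$ is admissible exactly when $uz$ is a factor of every $W_s$. Build the generalized suffix tree of the strings $W_s$, and mark the nodes that have a leaf from every $W_s$ below them [5, 7]. The longest label of a marked node that begins with $u$ gives a longest such $z$, which is a valid outcome of step 1. This takes $O(\sigma\|T\|)$ time, including recomputation of the placements. Step 2 is symmetric, and there are $O(m)$ saturations.

Choosing the faster implementation proves (a). For (b), make one sweep without changing $p$, and run the at most $3\sigma+1$ tests at each variable. ∎

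### 3.2 Finding a $k$-mmg

Let $\sharp T\ge2$, and let $u$ be the longest common prefix of the strings in $T$. Put $\mathrm{stem}(T)=u{*}$. Let $\mathrm{split}(T)$ be the partition of $T$ according to the symbol that follows $u$ in $s{\dashv}$. Then
$$2\le\sharp\mathrm{split}(T)\le\sigma+1,$$
and the value $\sigma+1$ is possible only if $u\in T$. For a singleton, put $\mathrm{stem}(\{s\})=s$. Figure 1 shows the algorithm.

```
FastMMG(k, S)
 1  C := {S};
 2  while some T in C has #T ≥ 2 and #C − 1 + #split(T) ≤ k do
 3      C := (C − {T}) ∪ split(T);
 4  P := { Tighten(stem(T), T) | T in C };
 5  while P has an unmarked member p containing a variable do
 6      if at most k − #P + 1 members of ρ(p) cover S_P(p) then
 7          take a smallest such set R, and put P := (P − {p}) ∪ R;
 8          for each r in R in turn, replace r in P by Tighten(r, S_P(r));
 9      else mark p;
10  return P;
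```

Figure 1: Minimal multiple generalization starting from a prefix partition. A pattern is unmarked when it enters $P$.

**Theorem 4** *For all $k,m\ge1$ and $\sigma\ge2$, **FastMMG** computes a $k$-mmg of $S$ over $\mathcal{RP}_{\varepsilon,m}$ in time*
$$O\bigl(d\sigma\mu N+dn\,(10\sigma m/d)^d\bigr),$$
*where the hidden constant is absolute.*

*Proof.* We first prove correctness. The stems of the classes in $\mathrm{split}(T)$ have pairwise disjoint languages, all contained in $L(\mathrm{stem}(T))$. By induction, the stems of the classes in $C$ have disjoint languages. So line 4 produces a $k$-cover in which the private set of each pattern is its class.

Lines 7 and 8 preserve the property of being a $k$-cover. Since $R$ is smallest, each of its members receives a nonempty private set. Whenever one pattern is replaced by more specific ones, the private sets of the other patterns can only grow. It follows that, each time line 5 is reached, every member of $P$ has a nonempty private set and is tight for it. In particular, $\sharp R\ge2$ at line 7, and the loop terminates.

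The number $k-\sharp P+1$ never increases, so a marked pattern would fail the test of line 6 at every later time. For a constant pattern, $\rho(p)$ is empty. Lemma 2 now shows that the output is a $k$-mmg.

We turn to the running time. Lines 1–3 take $O(\sigma N)$ time on the trie of the strings $s{\dashv}$, because a class that fails the test of line 2 need not be tested again. Line 4 takes $O(\sigma\mu N)$ time by Lemma 3, since the classes partition $S$. If all classes are singletons, nothing remains to be done.

Otherwise, let $j$ be the final value of $\sharp C$. Every class $T$ with $\sharp T\ge2$ fails the test of line 2, so
$$k-j+1\ \le\ \sharp\mathrm{split}(T)-1\ \le\ \sigma. \tag{1}$$
Hence $k-j\le d$. Each execution of line 7 increases $\sharp P$ by $\sharp R-1\ge1$. Therefore the sets $R$ have at most $2d$ members in total, and line 8 takes $O(d\sigma\mu N)$ time altogether.

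For each example we keep the number of members of $P$ that match it. After line 4, only $O(d)$ patterns are inserted or deleted. Maintaining these counts, and finding the private sets of the new patterns, thus takes $O(dN)$ time. A pattern from line 4 keeps its class as its private set for as long as it stays in $P$.

Each pattern is examined at line 6 at most once. The private sets examined there consequently contain at most $(2d+1)n$ strings, of total size at most $(2d+1)N$. Their tables are computed in time $O(d\sigma\mu N)$ by Lemma 3(b). Given a table, we enumerate the candidate subsets of $\rho(p)$ depth first, keeping the list of uncovered strings. This costs $O(\sharp S_P(p))$ per subset.

It remains to show that each examination considers $O(B)$ subsets, where $B=(10\sigma m/d)^d$. If $k-\sharp P+1\le d$, their number is at most
$$\sum_{i\le d}\binom{(3\sigma+1)m}{i}\le\Bigl(\frac{e(3\sigma+1)m}{d}\Bigr)^d\le B.$$
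By (1), the only other possibility is that $d=\sigma-1$, $k-j+1=\sigma$, and line 7 has not yet been executed. In that case every class $T$ with $\sharp T\ge2$ has $\sharp\mathrm{split}(T)=\sigma+1$, so it contains its own longest common prefix $u$. No member of $\rho(u{*})$ covers $T$, and line 4 leaves $u{*}$ unchanged. This pattern has a single variable, so there are at most $2^{3\sigma+1}=16\cdot8^d\le16B$ subsets. ∎

**Corollary 5** *Over a fixed alphabet, a $k$-mmg is computable in time $O(\mu N+nm^d)$, with a constant independent of $k$ and $m$. If $m$ is also fixed, the time is $O(N)$, uniformly in $k$.*

A pattern that matches an example has at most $l+1$ variables. The choice $m=l+1$ therefore handles extended regular patterns with no bound on the number of variables. For this class as well, the problem is solvable in polynomial time over every fixed alphabet with $k$ as part of the input. Over a binary alphabet, the time is $O(ln\log l)$.

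### 3.3 Inference from positive data

A learner reads an enumeration of a target language $L(Q)$, where $Q\subseteq\mathcal{RP}_{\varepsilon,m}$ and $1\le\sharp Q\le k$. After each example it outputs a $k$-cover of the examples seen so far. It may change its hypothesis only when the new example is not covered, and it must converge to a hypothesis for the target. This is consistent and conservative inference [1, 3]. We use the following compactness theorem.

**Theorem 6 (Uemura and Sato [11])** *Let $\sigma\ge k+2$, and let $P$ and $Q$ be sets of at most $k$ patterns. Then $L(Q)\subseteq L(P)$ if and only if $Q\sqsubseteq P$.*

**Corollary 7** *Fix $\Sigma$, $k$ and $m$. Unions of at most $k$ languages of patterns in $\mathcal{RP}_{\varepsilon,m}$ are inferable from positive data*

*(a) with update time $O(N)$ if $\sigma\ge k+2$;*

*(b) with polynomial update time for every $\sigma$.*

Part (b) is an elementary exhaustive search. We include it to show that, for fixed $k$ and $m$, the alphabet conditions of [2, 11] matter only for the degree of the polynomial.

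*Proof.* We use the standard learner, which computes a language-minimal cover of the examples at the start and whenever its hypothesis is refuted.

For a set $X$ of strings, form a tree whose nodes are sets of patterns and whose root is $\emptyset$. At a node $P$ that does not cover $X$, choose a string $s\in X-L(P)$. If $\sharp P<k$, give this node the children $P\cup\{q\}$, for all $q\in\mathcal{RP}_{\varepsilon,m}$ that match $s$. There are at most $(|s|+2)^{2m}$ such patterns, since each is determined by the endpoints of the factors that replace its variables. The tree is therefore finite. Given a $k$-cover of all the chosen strings, we can descend from the root through subsets of this cover until we reach a node covering $X$.

First take $X$ to be the target language. Once all the chosen strings have appeared, every hypothesis covers $X$. No hypothesis has a language properly containing $X$, because each is language-minimal for a subset of $X$. So the learner converges correctly.

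For (a), Theorem 6 shows that every $k$-mmg is language-minimal, and Corollary 5 gives the time bound.

For (b), take $X=S$. The tree has $O((l+2)^{2mk})$ nodes, and every $k$-cover of $S$ contains a node that covers $S$. It suffices to select, among the covering nodes, one whose language is minimal. Each pattern involved has a deterministic automaton with $O(l)$ states, obtained by chaining the string matching automata of its blocks. Inclusion between two nodes is thus decided in time $l^{O(k)}$ by the product construction. ∎

## 4 Lower Bounds

In this section we show that the exponent in Theorem 4 cannot be lowered. The Strong Exponential Time Hypothesis (SETH) [8] implies that, for every $\delta>0$, satisfiability of CNF formulas with $v$ variables cannot be decided in time $2^{(1-\delta)v}$ times a polynomial in the size of the formula.

An instance of the *hitting set problem* consists of nonempty sets $E_1,\dots,E_r\subseteq\{1,\dots,M\}$, where $r\ge1$. A hitting set is a set that meets every $E_j$. The following lemma is the argument used by Pătraşcu and Williams [9] for dominating sets.

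**Lemma 8** *Assume SETH, and fix $h\ge2$ and $\delta>0$. The existence of a hitting set of size at most $h$ cannot be decided in time $O(M^{h-\delta}r^{O(1)})$.*

*Proof.* Divide the variables of a formula into $h$ groups of size at most $\lceil v/h\rceil$. The elements are the assignments to single groups, so $M=O(2^{v/h})$. For each group, take the set of its assignments. For each clause, take the set of elements that satisfy it. The hitting sets of size at most $h$ correspond exactly to the satisfying assignments. ∎

### 4.1 The sample

Fix $k$ and $\Sigma$ with $d\ge2$, and put $t=k-d$. Choose distinct letters $a,b$, and put $F=\Sigma-\{b\}$. Thus $a\in F$ and $\sharp F\ge d$. Consider a hitting set instance with $M=m$.

The strings $U_j=ba^{j+1}b$, for $j\ge1$, are called *units*. Define
$$v_i=U_{2mi+1}U_{2mi+2}\cdots U_{2m(i+1)}\qquad(0\le i\le m),$$
$$p=b^tv_0*v_1*\cdots*v_mb^t.$$
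For $E\subseteq\{1,\dots,m\}$ and $c\in F$, let $w(E,c)$ be obtained from $p$ by erasing the $i$th variable for each $i\in E$ and replacing all other variables by $c$. Let $w$ be obtained by erasing all the variables. We call the boundary between $v_{i-1}$ and $v_i$ *cut $i$*. Thus $w(E,c)$ is $w$ with a letter $c$ inserted at each cut outside $E$. The sample is
$$S=\{b^j\mid1\le j\le t\}\ \cup\ \{w\}\ \cup\ \{w(E_j,c)\mid1\le j\le r,\ c\in F\}.$$
It has $n=O(r)$ strings, of length at most $l=O(m^4)$.

The difficulty is that a cover of $S$ need not consist of refinements of $p$. A pattern might, for instance, count occurrences of $bb$, and so detect that one of several variables has been erased. The next lemma shows that $m$ variables are too few for any such device.

**Lemma 9** *Let $q\in\mathcal{RP}_{\varepsilon,m}$ match $w$, and suppose that $p\not\preceq q$. Then there is an index $i(q)$ such that, for all $E$ and all $c\in F$,*
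$$w(E,c)\in L(q)\ \Longrightarrow\ i(q)\in E.$$

*Proof.* Every block of $q$ is a factor of ${\vdash}w{\dashv}$. So it has no letters other than $a$ and $b$, and it contains neither $aba$ nor $bab$. An inserted letter $c$ stands in the context $ab\,c\,ba$. This gives two facts about any embedding of $q$ in a string $w(E,c)$:

(i) A block that covers an inserted letter is $a$, $ab$ or $ba$.

(ii) A block that crosses a cut with no inserted letter contains $bb$.

We say that a block *touches* the cut in either case.

Call a block *rigid* if it contains an end marker or a whole unit. Each marker and each unit of $w$ occurs exactly once in ${\vdash}w(E,c){\dashv}$. By (i), a rigid block covers no inserted letter. Hence all embeddings, in all the strings $w(E,c)$, put it on the same letters of $w$. If a rigid block crosses cut $i$ in $w$, we can take $i(q)=i$.

Suppose that no rigid block crosses a cut. The first and last blocks of $q$ are rigid. Call the part of $w$ between two successive rigid blocks a *window*. Every cut lies in exactly one window, possibly on its boundary.

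If, in every window, the intervening blocks of $q$ could be placed without touching a cut, then $q$ would embed in $p$. So there is a window $W$, with intervening blocks $y_1,\dots,y_s$, for which this is impossible. These blocks are not rigid, and $s\le m-1$. Since $q$ matches $w$, the window contains a cut. Let $i$ be its last cut. We show that $i(q)=i$ has the required property.

*Claim.* Any placement of $y_1,\dots,y_s$ in this window of a string $w(E,c)$ can be changed into one that touches no cut other than $i$.

Let $h<i$ be a cut in $W$. Then $v_h$ lies within $W$. Divide $v_h$ into $m$ *slots* of two consecutive units each. Let $z_1,z_2,\dots$ be, in order, those blocks of the placement that touch cut $h$ or lie to its right. Let $\tau\ge0$ be largest such that, for every $g\le\tau$, the block $z_g$ exists and ends no later than the end of slot $g$.

For each $g\le\tau$, move $z_g$ into slot $g$. To see that it fits, note that $z_g$ contains no whole unit. It is therefore one of $a$, $ab$, $ba$, or a factor of two consecutive units that come no later than the two units of slot $g$. In the latter case it has one of the forms $a^e$, $a^eb$, $ba^f$, $a^ebba^f$, with $e,f\ge0$. Later units have longer runs of $a$, so $z_g$ is a factor of slot $g$.

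If $z_{\tau+1}$ exists, it ends after slot $\tau+1$. As it contains no whole unit, it begins in that slot or later. The blocks thus remain disjoint and in order. Cut $h$ is no longer touched, and no other cut has become touched. Repeating this for every cut $h<i$ in $W$ proves the claim.

Now suppose that $q$ matches $w(E,c)$ and $i\notin E$. Apply the claim both to $w(E,c)$ and to $w$. By the choice of $W$, both resulting placements touch cut $i$. In the first, a block $y_\alpha$ covers the inserted letter. In the second, a block $y_\beta$ crosses the cut. Facts (i) and (ii) give $\alpha\ne\beta$.

Let $\gamma=\min(\alpha,\beta)$. One of the two placements puts $y_1,\dots,y_\gamma$ entirely to the left of cut $i$. The other puts $y_{\gamma+1},\dots,y_s$ entirely to its right. Joining these two parts gives a placement in $W$ that touches no cut, which is a contradiction. ∎

**Lemma 10** *Let $P$ be a $k$-mmg or a language-minimal $k$-cover of $S$. There is a hitting set of size at most $d$ if and only if no member of $P$ subsumes $p$.*

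*Proof.* Let $H$ be such a hitting set, and suppose that a member of $P$ subsumes $p$. Let $p_i$ be $p$ with its $i$th variable erased. Then
$$Q=\{b^j\mid1\le j\le t\}\cup\{p_i\mid i\in H\}$$
is a $k$-cover of $S$, and $Q\sqsubseteq P$.

Since $\sigma\ge3$, there is a letter $c\notin\{a,b\}$. The string $w(\emptyset,c)$ belongs to $L(P)$. An embedding of $p_i$ in it would have to use every occurrence of $a$ and $b$, and then the letter inserted at cut $i$ would interrupt a block. So $L(Q)\subsetneq L(P)$. After deleting any subsumed members of $Q$, we obtain a contradiction to either kind of minimality.

Conversely, suppose that no member of $P$ subsumes $p$. A pattern that has a variable and matches $b^j$, with $j\le t$, does subsume $p$: place its last block in the suffix $b^t{\dashv}$ and its other blocks in the prefix ${\vdash}b^t$. Hence $P$ contains the $t$ constant patterns $b,\dots,b^t$. The remaining examples are covered by at most $d$ other members of $P$, at least one of which matches $w$.

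A pattern that does not match $w$ can match strings $w(E,c)$ for at most one $c\in F$. Indeed, if it contains a letter outside $\{a,b\}$, then $c$ must be that letter. If it does not, then $c$ must be $a$, since for any other $c$ we could delete the inserted letters and obtain an embedding in $w$.

At most $d-1<\sharp F$ of the other members fail to match $w$. So there is a letter $c\in F$ for which all the strings $w(E_j,c)$ are covered by members $q$ that match $w$. By Lemma 9, the indices $i(q)$ of these at most $d$ patterns form a hitting set. ∎

### 4.2 Dependence on the number of variables

**Theorem 11** *Assume SETH. Fix $k$ and $\Sigma$ with $d=\min(k,\sigma-1)\ge5$, and let $\delta>0$. No algorithm, given $m$ and $S$, finds a $k$-mmg of $S$ over $\mathcal{RP}_{\varepsilon,m}$ in time*
$$O\bigl((m^{d-\delta}+l^{d/4-\delta})\,n^{O(1)}\bigr).$$
*The same holds for language-minimal $k$-covers. In particular, $m^d$ cannot be replaced by $m^{d-\delta}$ in Corollary 5.*

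*Proof.* We may assume that $\delta<1/4$. Construct the sample of Section 4.1 in time $O(m^4r)$, and run the algorithm. By greedy string matching, test in linear time whether a member of the output subsumes $p$. By Lemma 10, this decides whether there is a hitting set of size at most $d$. Since $l=O(m^4)$ and $d\ge5$, the total time is $O(m^{d-\delta}r^{O(1)})$, contrary to Lemma 8.

The last assertion follows from $\mu N=O(nl\log l)=O(nl^{d/4-\delta})$. ∎

### 4.3 Dependence on the alphabet

For fixed $k$ and large alphabets, the bound of Theorem 4 grows as $\sigma^k$. This exponent is also necessary.

**Theorem 12** *Assume SETH, and fix $k,m\ge2$ and $\delta>0$. If the alphabet is part of the input, a $k$-mmg cannot be found in time $O((\sigma+l)^{k-\delta}n^{O(1)})$.*

*Proof.* Given a hitting set instance, take $\Sigma=\{1,\dots,M\}$. For each $E_j$, take as an example a string listing its elements. Then $l\le\sigma=M$. Let $P$ be a $k$-mmg of this sample.

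If $H$ is a hitting set of size at most $k$, then $\{{*}c{*}\mid c\in H\}$ is a $k$-cover strictly below $\{*\}$, so $P\ne\{*\}$. Conversely, if $P\ne\{*\}$, then $*\notin P$, because $P$ is reduced. Every member of $P$ that matches an example then contains a letter. Choosing one letter from each gives a hitting set of size at most $k$. Lemma 8 completes the proof. ∎

Under SETH, therefore, the bound in [2], which is written as linear in $\sharp\Sigma$, must be read as a bound for a fixed alphabet. This is the reading used in Table 1.

## 5 Conclusion

We have shown that a $k$-mmg over $m$-variable extended regular patterns can be found in time $O(N\min(m,\log l)+nm^d)$ over every fixed alphabet, where $d=\min(k,\sharp\Sigma-1)$. Under SETH, the exponent is optimal whenever $d\ge5$. For fixed parameters, this gives inference with linear update time throughout the range of the compactness theorem of Uemura and Sato.

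Three questions remain open. Our lower bound uses strings of length $\Theta(m^4)$, so it does not settle the exponent for $2\le d\le4$. It also depends on the bound on the number of variables, and the problem without that bound may be easier. Finally, for $\sharp\Sigma\le k+1$ our fast algorithm guarantees only minimality with respect to $\sqsubseteq$. We do not know whether a language-minimal cover can then be found in time polynomial in $N$ with a degree independent of $k$ and $m$.
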